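# A Short Robustness Proof for Block Preconditioners of Mixed-dimensional Flow with Bounded Anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budiša and Hu established the uniform well-posedness of a lowest-order mixed discretization of flow in fractured porous media, and the robustness of six associated block preconditioners. We derive all of these results from two elementary inequalities, with explicit constants. The meshes are simplicial and shape-regular. Inexact preconditioners need spectrally equivalent blocks, and the triangular ones also need a scaling bound that is weaker than the original hypothesis. For permeability that is isotropic in each subdomain, the constants are independent of the mesh size and of all physical parameters. For tensor permeability they depend in addition on the anisotropy ratio, and an example shows that this dependence cannot be removed.

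## 1 Introduction

Fractures often control how fluid moves through rock, so simulations of geothermal reservoirs and storage sites must account for them. Reduced models treat fractures and their intersections as surfaces, lines and points. Boon, Nordbotten and Yotov [4] gave a mixed finite element method for such models, in which a mortar flux couples neighboring dimensions. The coefficients of the resulting saddle point system span many orders of magnitude, and an iterative solver needs a preconditioner that is insensitive to them.

Available solvers include geometric multigrid [2], approximate block factorizations [1], and the block preconditioners of Budiša and Hu [5], which follow the framework of [9, 11]. The central result of [5], Theorem 4.3, is uniform well-posedness in a norm built from a lumped flux mass matrix. It is obtained from a matrix eigenvalue problem on a reference element, a scaling argument, an inf-sup lemma for a discrete gradient, and the Babuška–Brezzi theory. Theorems 4.4–4.9 of [5] then cover six preconditioners. The lower triangular ones take four further chains of estimates, and the analogous proofs for the upper triangular ones are omitted.

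The closest earlier work is that of Powell and Silvester [14], who treat the block diagonal preconditioner without fractures. That approach combines eigenvalue bounds for element matrices [17] with an eigenvalue analysis of the saddle point matrix, as in [12, 15]. Explicit element bounds on triangles can be found in [6]. Eigenvalues do not determine the field of values (FOV), so triangular preconditioners need a separate analysis [8, 9, 10].

In this paper, we prove all seven theorems from two short lemmas.

- Lemma 4.1 compares the mass matrix with its lumped version one face at a time. It only requires minimizing a quadratic in one real variable, and it treats all dimensions together.
- Lemma 3.1 tests the system with $(w+HB^Tp,\,p)$. One choice of $H$ gives well-posedness. Another turns this test into the lower triangular preconditioner itself, and the upper triangular case is the transpose.

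The proof uses no reference element, element matrix, scaling argument, Brezzi theorem or saddle point eigenvalue analysis. It does not use the inf-sup theorem of [4] either.

The ingredients have precedents. The scalar inequality (4.3) is a special case of the inverse trace inequality of Warburton and Hesthaven [16]. Proving an inf-sup condition with an explicit test function is standard, and is systematized as T-coercivity in [3]. The identity in Lemma 3.1 appears in the lower bound of [5, Theorem 4.7]; see also [10]. The close relation between upper and lower triangular preconditioners is well known [13]. The simplification lies in the face-by-face comparison and in the observation that this one identity suffices for every stability estimate.

One statement of [5] has to be made precise. The permeability there is a tensor bounded above and below, but the element computation treats it as a scalar factor. For scalar permeability we recover the full parameter independence claimed in [5]. For tensors we prove the same results with a dependence on the anisotropy ratio within each subdomain, and we show that they are false without it.

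Section 2 describes the discrete problem, and Section 3 contains the algebraic lemma. The theorems are proved in Section 4. Section 5 gives the anisotropic example, and Section 6 concludes.

## 2 Preliminaries

We use the setting of [4, 5]. A domain in $\mathbb R^n$, $n\in\{2,3\}$, is divided into flat connected subdomains $\Omega_i$ of dimensions $0\le d\le n$, whose union is $\Omega$. An interface $\Gamma_{ij}\subset\partial\Omega_i$ joins $\Omega_i$ to a subdomain $\Omega_j$ of one dimension less. The two sides of a fracture count as separate interfaces, and $\Gamma$ is the collection of all interfaces. Any two subdomains are linked by a chain of interfaces. The rest of the boundary consists of a no-flow part $\partial\Omega_N$ and a Dirichlet part $\partial\Omega_D$ of positive measure. Integration over a point means evaluation.

The permeability $K$ is symmetric positive definite (SPD) and constant on each subdomain. The normal permeability $K_\nu$ and the aperture $\gamma$ are positive on $\Gamma$.

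### 2.1 Discretization

Each subdomain carries a simplicial mesh that resolves its interfaces and the boundary partition. Each interface carries a mortar mesh, which need not match its neighbors. For a face $f$ of an element $T$ of positive dimension, let $\nu_f$ be the outer unit normal, $z_f$ the opposite vertex, and $h_f$ the height of $T$ over $f$. We measure shape regularity and anisotropy by

$$
\sigma=\max_{T,f}\frac{\operatorname{diam}T}{h_f},\qquad
\eta=\max_T\frac{\lambda_{\max}(K|_T)}{\lambda_{\min}(K|_T)},
\qquad\text{and set}\qquad C=4\sigma\sqrt\eta .
\tag{2.1}
$$

If $K$ is scalar on each subdomain, then $\eta=1$, however large the contrast between subdomains.

Let $V_h$ be the space of lowest-order Raviart–Thomas fields on the subdomains of positive dimension, with zero normal trace on $\partial\Omega_N$. On an element $T$, such a field has a constant normal component $v_f$ on each face $f$, and

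$$
v=\sum_{f\subset\partial T}v_f\phi_f,\qquad \phi_f(z)=\frac{z-z_f}{h_f},\qquad |\phi_f|\le\sigma\ \text{ on }T.
\tag{2.2}
$$

Let $V_{0h}\subset V_h$ consist of the fields with zero normal trace on $\Gamma$. Let $Q_h$ and $\Lambda_h$ be the piecewise constants on the subdomain and mortar meshes. Fix a linear extension $R_h:\Lambda_h\to V_h$. On $\Gamma$, the normal trace of $R_h\mu$ is the $L^2$-projection of $\mu$ onto the normal traces of $V_h$. On the rest of the subdomain boundaries it is zero.

The flux space is $W_h=V_{0h}\times\Lambda_h$. For $w=[u_0,\lambda]$ and $r=[v_0,\mu]$ in $W_h$, we write $u=u_0+R_h\lambda$ and $v=v_0+R_h\mu$. The bilinear forms of the method are

$$
a(w,r)=(K^{-1}u,v)_\Omega+(\gamma K_\nu^{-1}\lambda,\mu)_\Gamma,\qquad
b(r,q)=-(\nabla\cdot v,q)_\Omega+\sum_{\Gamma_{ij}}(\mu,q|_{\Omega_j})_{\Gamma_{ij}} .
$$

### 2.2 Block form

We fix bases and write $\langle\cdot,\cdot\rangle$ for the Euclidean product. For an SPD matrix $P$, put $(x,y)_P=\langle Px,y\rangle$ and $\|x\|_P^2=(x,x)_P$. Inequalities between symmetric matrices refer to their quadratic forms. Inversion reverses such inequalities between SPD matrices.

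With $\langle Aw,r\rangle=a(w,r)$ and $\langle Br,q\rangle=b(r,q)$, the system matrix on $X=W_h\times Q_h$ is

$$
\mathcal A=\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}.
\tag{2.3}
$$

The matrix $A$ is SPD, since $a(r,r)=0$ forces $\mu=0$ and $v=0$.

The matrix $B^T$ is injective. Indeed, suppose that $b(r,q)=0$ for all $r$. Testing with the basis fields of interior faces shows that $q$ equals a constant $q_i$ on each $\Omega_i$. Testing with $[0,\mathbf 1_{\Gamma_{ij}}]$ gives $|\Gamma_{ij}|(q_j-q_i)=0$ by the divergence theorem, so these constants agree. Testing with the basis field of a Dirichlet face gives $q=0$.

## 3 Block preconditioners

This section uses only the block form (2.3), with $A$ SPD.

### 3.1 Norm equivalence and FOV equivalence

For an SPD preconditioner $\mathcal M$, let $\kappa(\mathcal M\mathcal A)=\|\mathcal M\mathcal A\|\,\|(\mathcal M\mathcal A)^{-1}\|$, where the operator norms are induced by $\|\cdot\|_{\mathcal M^{-1}}$. Robustness of $\mathcal M$ means a uniform bound on this number.

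For a matrix $\mathcal G$ and an SPD matrix $P$, we say that $\mathcal G$ has *FOV bounds* $\xi_1,\xi_2>0$ in the $P$-inner product if

$$
(\mathcal Gx,x)_P\ge\xi_1\|x\|_P^2,\qquad
|(\mathcal Gx,y)_P|\le\xi_2\|x\|_P\|y\|_P\qquad\text{for all }x,y.
\tag{3.1}
$$

The second inequality is equivalent to $\|\mathcal Gx\|_P\le\xi_2\|x\|_P$. A preconditioner is FOV-equivalent to $\mathcal A$ if the preconditioned matrix has uniform FOV bounds. These bounds give a uniform convergence rate for GMRES in the $P$-inner product [7].

### 3.2 A coercivity estimate

For an SPD matrix $H$, define

$$
E_H=\begin{pmatrix}I&HB^T\\0&I\end{pmatrix},\qquad
J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
$$

**Lemma 3.1.** *Let $H$ be SPD with $H\le\theta^2A^{-1}$ for some $\theta>0$. Then, for all $x=(w,p)$,*

$$
\|HB^Tp\|_A\le\theta\|B^Tp\|_H,\qquad
\langle\mathcal Ax,E_Hx\rangle\ge\Big(1-\frac\theta2\Big)\big(\|w\|_A^2+\|B^Tp\|_H^2\big).
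$$

*Proof.* Put $g=HB^Tp$. Since $A\le\theta^2H^{-1}$, we have $\|g\|_A\le\theta\|g\|_{H^{-1}}=\theta\|B^Tp\|_H$. Next,

$$
\langle\mathcal Ax,E_Hx\rangle
=\langle Aw+B^Tp,\,w+g\rangle-\langle Bw,p\rangle
=\|w\|_A^2+(w,g)_A+\|B^Tp\|_H^2 .
$$

The middle term satisfies $|(w,g)_A|\le\theta\|w\|_A\|B^Tp\|_H\le\frac\theta2\big(\|w\|_A^2+\|B^Tp\|_H^2\big)$. ∎

## 4 Robust preconditioners for the mixed-dimensional model

Throughout this section we work in the setting of Section 2, with $C=4\sigma\sqrt\eta$.

### 4.1 Well-posedness in the lumped norm

Following [5], define the lumped form

$$
a^D(w,r)=\sum_T\sum_{f\subset\partial T}u_fv_f\,(K^{-1}\phi_f,\phi_f)_T+(\gamma K_\nu^{-1}\lambda,\mu)_\Gamma ,
$$

and let $D_A$ be its matrix, which is SPD for the same reason as $A$. On matching meshes and in the face basis, $D_A$ is the diagonal of $A$, but we do not use this.

The discrete gradient is defined by $a^D(D_hq,r)=b(r,q)$ for all $r$, that is, $D_h=D_A^{-1}B^T$. Since $B^T$ is injective, $S=BD_A^{-1}B^T$ is SPD, and

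$$
\|D_hq\|_{D_A}=\|B^Tq\|_{D_A^{-1}}=\|q\|_S .
$$

For $x=(w,p)$ and $y=(r,q)$, the norm and the symmetric form of [5] are

$$
\begin{aligned}
|||x|||^2&=\|w\|_A^2+\|p\|_S^2,\\
\mathcal L(x,y)&=a(w,r)+a^D(D_hp,r)+a^D(D_hq,w)=\langle\mathcal Ax,Jy\rangle .
\end{aligned}
\tag{4.1}
$$

**Lemma 4.1.** *The mass matrix and its lumped version satisfy*

$$
\tfrac14A\le D_A\le C^2A .
\tag{4.2}
$$

*Proof.* The interface terms of $a$ and $a^D$ coincide, and $C\ge1$. Writing $\|v\|_T^2=(K^{-1}v,v)_T$, it therefore suffices to prove on each element $T$ of dimension $d\in\{1,2,3\}$ that

$$
\tfrac14\|v\|_T^2\le\sum_f\|v_f\phi_f\|_T^2\le C^2\|v\|_T^2 .
$$

The left inequality follows from the triangle and Cauchy–Schwarz inequalities, because the sum in (2.2) has at most four terms.

For the right one, fix a face $f$ and let $\ell$ be the barycentric coordinate that vanishes on $f$. The function $v\cdot\nu_f$ is affine on $T$ and equals $v_f$ on $f$, so it has the form $v_f+s\ell$ with $s\in\mathbb R$. The mean values of $\ell$ and $\ell^2$ over $T$ are $\frac1{d+1}$ and $\frac2{(d+1)(d+2)}$. Hence

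$$
\frac1{|T|}\int_T|v|^2\ \ge\ v_f^2+\frac{2v_fs}{d+1}+\frac{2s^2}{(d+1)(d+2)}\ \ge\ \frac{d}{2(d+1)}\,v_f^2\ \ge\ \frac{v_f^2}4 ,
\tag{4.3}
$$

since the quadratic is smallest at $s=-(d+2)v_f/2$. As $|\phi_f|\le\sigma$, this gives $\int_T|v_f\phi_f|^2\le4\sigma^2\int_T|v|^2$. Inserting the weight $K^{-1}$ costs at most a factor $\eta$, so $\|v_f\phi_f\|_T^2\le4\sigma^2\eta\|v\|_T^2$. Summing over at most four faces finishes the proof. ∎

We can now prove the main result, which is [5, Theorem 4.3] with explicit constants.

**Theorem 4.2.** *Let $\alpha=1+4\sigma\sqrt\eta$ and $\beta=\frac1{12}$. Then*

$$
|\mathcal L(x,y)|\le\alpha\,|||x|||\;|||y|||\quad\text{for all }x,y\in X,
\qquad
\inf_{x\ne0}\,\sup_{y\ne0}\frac{\mathcal L(x,y)}{|||x|||\;|||y|||}\ge\beta .
$$

*Proof.* By (4.2), $|a^D(D_hp,r)|\le\|p\|_S\|r\|_{D_A}\le C\|p\|_S\|r\|_A$. Thus

$$
|\mathcal L(x,y)|\le\|w\|_A\|r\|_A+C\big(\|p\|_S\|r\|_A+\|w\|_A\|q\|_S\big)\le(1+C)\,|||x|||\;|||y||| .
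$$

Also by (4.2), Lemma 3.1 applies with $H=\frac14D_A^{-1}$ and $\theta=1$. For this choice $\|B^Tp\|_H=\frac12\|p\|_S$. Hence $y=JE_Hx$ satisfies

$$
\mathcal L(x,y)=\langle\mathcal Ax,E_Hx\rangle\ge\tfrac18|||x|||^2,\qquad
|||y|||\le|||x|||+\|HB^Tp\|_A\le\tfrac32|||x||| .
$$

Dividing gives $\beta=\frac1{12}$. ∎

Since $J$ is an isometry, the same two bounds hold for the form $\langle\mathcal Ax,y\rangle$.

### 4.2 Block diagonal preconditioners

Let $H_w$ and $H_p$ be SPD matrices such that, for some $c_1,c_2>0$,

$$
c_1H_w\le A^{-1}\le c_2H_w,\qquad c_1H_p\le S^{-1}\le c_2H_p ,
\tag{4.4}
$$

and put $\mathcal M_D=\operatorname{diag}(H_w,H_p)$. The exact preconditioner $\mathcal B_D$ is the case $H_w=A^{-1}$, $H_p=S^{-1}$, in which $c_1=c_2=1$. Inverting (4.4) gives

$$
c_1|||x|||^2\le\|x\|_{\mathcal M_D^{-1}}^2\le c_2|||x|||^2 .
\tag{4.5}
$$

The usual change of norm [11] now yields [5, Theorems 4.4 and 4.5].

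**Theorem 4.3.** *If (4.4) holds, then $\kappa(\mathcal M_D\mathcal A)\le\dfrac{\alpha c_2}{\beta c_1}$. In particular, $\kappa(\mathcal B_D\mathcal A)\le12(1+4\sigma\sqrt\eta)$.*

*Proof.* By Theorem 4.2 and (4.5), for $x\neq0$ the quotient

$$
\frac{\|\mathcal M_D\mathcal Ax\|_{\mathcal M_D^{-1}}}{\|x\|_{\mathcal M_D^{-1}}}
=\sup_{y\ne0}\frac{\langle\mathcal Ax,y\rangle}{\|x\|_{\mathcal M_D^{-1}}\|y\|_{\mathcal M_D^{-1}}}
$$

lies between $\beta/c_2$ and $\alpha/c_1$. ∎

### 4.3 Block triangular preconditioners

The triangular preconditioners are

$$
\mathcal M_L=\begin{pmatrix}H_w^{-1}&0\\-B&H_p^{-1}\end{pmatrix}^{-1},\qquad
\mathcal M_U=\begin{pmatrix}H_w^{-1}&B^T\\0&H_p^{-1}\end{pmatrix}^{-1}.
$$

Their exact versions $\mathcal B_L$ and $\mathcal B_U$ again correspond to $H_w=A^{-1}$ and $H_p=S^{-1}$.

**Theorem 4.4.** *Assume (4.4), and let $H_w\le\theta^2A^{-1}$ with $0<\theta<2$. Then $\mathcal M_L\mathcal A$ in the $\mathcal M_D^{-1}$-inner product and $\mathcal A\mathcal M_U$ in the $\mathcal M_D$-inner product both have the FOV bounds*

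$$
\xi_1=\frac{2-\theta}{8c_2^2},\qquad \xi_2=\frac{(1+C)(1+4C)}{c_1},\qquad\text{where }C=4\sigma\sqrt\eta .
$$

*Proof.* Write $E=E_{H_w}$. Block inversion gives $\mathcal M_L=\mathcal M_DE^T$, so

$$
(\mathcal M_L\mathcal Ax,y)_{\mathcal M_D^{-1}}=\langle\mathcal Ax,Ey\rangle .
\tag{4.6}
$$

The hypotheses and (4.2) give

$$
\frac1{4c_2}D_A^{-1}\le\frac1{c_2}A^{-1}\le H_w\le4A^{-1}\le4C^2D_A^{-1}.
$$

In particular $\frac1{4c_2}\le1$, and $\frac1{4c_2}\|p\|_S^2\le\|B^Tp\|_{H_w}^2\le4C^2\|p\|_S^2$ for all $p$. Lemma 3.1 therefore yields

$$
\langle\mathcal Ax,Ex\rangle\ge\frac{2-\theta}{8c_2}\,|||x|||^2,\qquad |||Ey|||\le(1+4C)\,|||y||| .
$$

By Theorem 4.2, $|\langle\mathcal Ax,Ey\rangle|\le(1+C)\,|||x|||\;|||Ey|||$. Together with (4.5) and (4.6), these estimates prove (3.1) for $\mathcal M_L\mathcal A$.

For the upper triangular case, note that $\mathcal A=J\mathcal A^TJ$ and $\mathcal M_U=J\mathcal M_L^TJ$. Thus $\mathcal A\mathcal M_U=J(\mathcal M_L\mathcal A)^TJ$. Given $x'$ and $y'$, put $x=J\mathcal M_Dx'$ and $y=J\mathcal M_Dy'$. Since $J$ commutes with $\mathcal M_D$, this substitution is an isometry from $\|\cdot\|_{\mathcal M_D}$ to $\|\cdot\|_{\mathcal M_D^{-1}}$, and

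$$
(\mathcal A\mathcal M_Ux',y')_{\mathcal M_D}=(\mathcal M_L\mathcal Ay,x)_{\mathcal M_D^{-1}} .
\tag{4.7}
$$

Both bounds therefore carry over. ∎

**Remark 4.1.** Theorem 4.4 contains Theorems 4.6–4.9 of [5]. For $\mathcal B_L$ and $\mathcal B_U$, take $c_1=c_2=\theta=1$. For the inexact versions, [5] assumes (4.4) and $\|I-H_wA\|_A\le\rho<1$. The latter gives $AH_wA\le(1+\rho)A$, hence $H_w\le2A^{-1}$. So $\theta=\sqrt2$ is admissible for every such $\rho$.

## 5 Example: an anisotropic rock matrix

This section is not needed for the proofs above. It shows that the anisotropy ratio has to appear in their conclusions.

Cut the rectangle $(-1,1)\times(0,1)$ by the fracture $\{0\}\times(0,1)$, and impose Dirichlet conditions on the whole outer boundary. Fix any matching meshes and an extension $R_h$. For $t\ge1$, let $K=\operatorname{diag}(t,1)$ in the rock, $K=1$ in the fracture, $\gamma=1$ and $K_\nu=t$. Then $\eta=t$, while $\sigma$ and $B$ do not depend on $t$.

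**Proposition 5.1.** *In this example there is a constant $c>0$, independent of $t$, such that each of the following is at least $c\sqrt\eta$: every continuity constant of $\mathcal L$ in the norm (4.1), the number $\kappa(\mathcal B_D\mathcal A)$, and every upper FOV bound for $\mathcal B_L\mathcal A$ or $\mathcal A\mathcal B_U$ in the inner products of Theorem 4.4.*

*Proof.* Let $r\in W_h$ have flux $v=(1,0)$ in the left square and $v=0$ elsewhere, with $\mu=1$ on the left interface and $\mu=0$ on the right one. Let $q=1$ in the fracture and $q=0$ in the rock. Then $b(r,q)=1$ and $\|r\|_A^2=2/t$.

We have $D_A\ge D_\infty$, where $D_\infty$ is obtained by dropping the interface term and replacing $K^{-1}$ by $\operatorname{diag}(0,1)$ in the rock. The matrix $D_\infty$ is SPD. Indeed, the second component of $\phi_f$ never vanishes identically on a triangle, so every face weight remains positive. Moreover, on matching meshes the face fluxes determine the mortar flux. Hence $\|q\|_S\le m:=\|B^Tq\|_{D_\infty^{-1}}$, and $m$ is independent of $t$.

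For $x=(0,q)$ and $y=(r,0)$ we obtain

$$
\frac{\langle\mathcal Ax,y\rangle}{|||x|||\;|||y|||}\ge\frac{\sqrt t}{\sqrt2\,m}.
$$

Since $Jy=E_Hy=y$ for every $H$, the claims on $\mathcal L$ and on the FOV bounds follow from (4.1), (4.6) and (4.7).

The same quotient bounds $\|\mathcal B_D\mathcal A\|$ from below. Let $w$ be the flux equal to $(1,0)$ in both squares and zero in the fracture, with mortar values $1$ on the left and $-1$ on the right. Then $Bw=0$, so $\mathcal B_D\mathcal A$ fixes $(w,0)$. Thus $\|(\mathcal B_D\mathcal A)^{-1}\|\ge1$, which proves the claim on $\kappa(\mathcal B_D\mathcal A)$. ∎

## 6 Conclusions

The well-posedness theorem of [5] and its six preconditioning results follow from the scalar inequality (4.3) and the identity in Lemma 3.1. The fracture network enters only through the injectivity of $B^T$ and an interface term shared by $a$ and $a^D$, so nonmatching mortar meshes need no additional argument. The inf-sup bound $\beta=\frac1{12}$ is absolute. The continuity bound depends only on shape regularity and on the square root of the anisotropy ratio, and that order of growth in the anisotropy is sharp.

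## References

1. Antonietti, P.F., De Ponti, J., Formaggia, L., Scotti, A.: Preconditioning techniques for the numerical solution of flow in fractured porous media. J. Sci. Comput. 86 (2021)
2. Arrarás, A., Gaspar, F.J., Portero, L., Rodrigo, C.: Mixed-dimensional geometric multigrid methods for single-phase flow in fractured porous media. SIAM J. Sci. Comput. 41, B1082–B1114 (2019)
3. Barré, M., Ciarlet, P.: The T-coercivity approach for mixed problems. C. R. Math. 362, 1051–1088 (2024)
4. Boon, W.M., Nordbotten, J.M., Yotov, I.: Robust discretization of flow in fractured porous media. SIAM J. Numer. Anal. 56, 2203–2233 (2018)
5. Budiša, A., Hu, X.: Block preconditioners for mixed-dimensional discretization of flow in fractured porous media. Comput. Geosci. 25, 671–686 (2021). Theorem numbers refer to arXiv:1905.13513
6. Dubois, F., Greff, I., Pierre, C.: Raviart–Thomas finite elements of Petrov–Galerkin type. arXiv:1710.04395
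7. Eisenstat, S.C., Elman, H.C., Schultz, M.H.: Variational iterative methods for nonsymmetric systems of linear equations. SIAM J. Numer. Anal. 20, 345–357 (1983)
8. Klawonn, A., Starke, G.: Block triangular preconditioners for nonsymmetric saddle point problems: field-of-values analysis. Numer. Math. 81, 577–594 (1999)
9. Loghin, D., Wathen, A.J.: Analysis of preconditioners for saddle-point problems. SIAM J. Sci. Comput. 25, 2029–2049 (2004)
10. Ma, Y., Hu, K., Hu, X., Xu, J.: Robust preconditioners for incompressible MHD models. J. Comput. Phys. 316, 721–746 (2016)
11. Mardal, K.-A., Winther, R.: Preconditioning discretizations of systems of partial differential equations. Numer. Linear Algebra Appl. 18, 1–40 (2011)
12. Murphy, M.F., Golub, G.H., Wathen, A.J.: A note on preconditioning for indefinite linear systems. SIAM J. Sci. Comput. 21, 1969–1972 (2000)
13. Notay, Y.: A new analysis of block preconditioners for saddle point problems. SIAM J. Matrix Anal. Appl. 35, 143–173 (2014)
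14. Powell, C.E., Silvester, D.: Optimal preconditioning for Raviart–Thomas mixed formulation of second-order elliptic problems. SIAM J. Matrix Anal. Appl. 25, 718–738 (2003)
15. Rusten, T., Winther, R.: A preconditioned iterative method for saddlepoint problems. SIAM J. Matrix Anal. Appl. 13, 887–904 (1992)
16. Warburton, T., Hesthaven, J.S.: On the constants in hp-finite element trace inverse inequalities. Comput. Methods Appl. Mech. Engrg. 192, 2765–2773 (2003)
17. Wathen, A.J.: Realistic eigenvalue bounds for the Galerkin mass matrix. IMA J. Numer. Anal. 7, 449–457 (1987)
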